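# Multi-agent cooperation through reputation: mixed-pool training selects the Nash bargaining solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-interested agents trained against a diverse pool of fixed co-players have been observed to cooperate with one another. The proposed explanation is that in-context inference makes each agent extortable, and that mutual extortion ends in cooperation. Here we prove an equilibrium selection theorem for this training scheme. There is a single pool, depending on neither the payoffs nor the horizon, that works in every two-player social dilemma: as the pool's share of training vanishes and episodes lengthen, the payoffs of all sequential equilibria converge to the Nash bargaining solution. The same holds for all stationary points of independent actor-critic learning with exact critics, unrestricted policies and a small entropy bonus. Unlike the known reputational foundation of this solution in repeated games, ours needs no binding contracts. For the iterated prisoner's dilemma we find the sharp threshold. With the usual donation payoffs, a pool of mass $\varepsilon$ containing a recognizable tit-for-tat agent of mass $p$ limits defection to $O(\varepsilon/\sqrt p)$ in long episodes. The other pool members are arbitrary, provided their moves are occasionally predictable, and the exponent $1/2$ cannot be improved.

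## 1 Introduction

Agents trained to maximize their own return increasingly interact with other agents trained in the same way. In mixed-motive settings, such agents can settle on outcomes that are bad for everyone. A designer would therefore like a decentralized training scheme that has only efficient resting points.

Learning-aware methods pursue cooperation by letting each agent shape the updates of its co-player (Foerster et al., 2018; Lu et al., 2022; Meulemans et al., 2024). Variation in learning rates can also help populations of reactive strategies (Wolfe and Plotkin, 2026). Weis et al. (2026) found that a simpler scheme works in the iterated prisoner's dilemma (IPD). Each learner plays some episodes against another learner and the rest against a pool of fixed agents, without being told which it faces. Their account has three parts:

1. **Inference.** The pool teaches a learner to identify its co-player and best respond within the episode.
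2. **Extortion.** A learner that adapts in this way can be extorted, in the sense of Press and Dyson (2012).
3. **Resolution.** Two learners that try to extort one another come to cooperate.

The evidence for this account is experimental, and the third part is the least obvious. Mutual extortion could also end in deadlock, or in victory for one side.

Our starting point is that mixed-pool training defines a two-sided reputation game, in which either learner can pose as a pool member. Kreps et al. (1982) proved that a small chance of tit-for-tat (TFT) forces cooperation in the finitely repeated prisoner's dilemma when TFT is the only fixed type. Other types support other outcomes (Fudenberg and Maskin, 1986), so this does not settle what a diverse pool does. Aumann and Sorin (1989) treat diverse types, but only for pure equilibria of common-interest games, and reputation can fail in such games once mixing is allowed (Cripps and Thomas, 1997). Atakan and Ekmekci (2013) obtain a two-sided result with one Stackelberg type per player.

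The closest result is due to Abreu and Pearce (2007), who build on Kambe (1999) and Abreu and Gul (2000). They show that rich sets of types select Nash bargaining with threats in discounted repeated games. Their players can sign binding contracts, and every type announces its strategy at the outset. An earlier version without contracts restricts continuation play exogenously (Abreu and Pearce, 2002). Without the announcements, selection can fail even when contracts are available (Wolitzky, 2011).

We make three contributions. First, we prove selection of the Nash bargaining solution in finitely repeated social dilemmas, with no contracts and no restriction on the sequential equilibrium. To our knowledge, this is the first such result. Second, we derive it from a non-asymptotic guarantee in which only one pool member needs to be recognizable. The others may be stochastic, infinitely many and tailored to the horizon. Third, we determine how rare a reciprocator may be in the IPD and still prevail over extortioners.

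## 2 Problem setup and methods

**Social dilemmas.** Consider a two-player game with finite action sets $A_1,A_2$ and payoffs $u=(u_1,u_2)$. We call it a *social dilemma* if:

- It has exactly one Nash equilibrium $(D_1,D_2)$, and this equilibrium is strict. We normalize $u(D_1,D_2)=(0,0)$.
- Defection is safe: $u_1(D_1,a_2)\ge0$ and $u_2(a_1,D_2)\ge0$ for all $a_1,a_2$.
- Some feasible payoff, meaning a point in the convex hull of $u(A_1\times A_2)$, is positive in both coordinates.

Examples include asymmetric prisoner's dilemmas, linear public goods games and the traveler's dilemma. The *Nash bargaining solution* $u^*$ maximizes $u_1u_2$ over nonnegative feasible payoffs (Nash, 1950).

**The mixed-pool game.** An episode has rounds $0,\dots,T-1$. Actions are observed and returns are undiscounted. A history $h$ has length $|h|$, and $n(h)=T-|h|$ rounds remain after it. A *pool* for seat $j$ is a probability distribution over policies for that seat. Learner $i$ meets learner $j$ with probability $1-\varepsilon$, and a draw from pool $j$ with probability $\varepsilon\in(0,1)$.

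Given the learners' policies $\pi_1,\pi_2$, define

$$
w_j(h)=\varepsilon\,\mathbb E_{\sigma\sim\text{pool }j}\prod_{t<|h|}\sigma(a^j_t\mid h_t),
\qquad
\lambda_j(h)=(1-\varepsilon)\prod_{t<|h|}\pi_j(a^j_t\mid h_t).
$$

Seat $j$ is *exposed* at $h$ if $w_j(h)=0$. Its occupant is then known to be the learner. Otherwise Bayes' rule assigns probability $w_j/(w_j+\lambda_j)$ to the pool. Let $\bar\pi_j(\cdot\mid h)$ be the resulting forecast of seat $j$'s action. Let $V_i(h)$ and $Q_i(h,a)$ be learner $i$'s value and action value under $(\pi_i,\bar\pi_j)$.

**Training equilibria.** For $\tau\ge0$, a *$\tau$-equilibrium* is a pair $(\pi_1,\pi_2)$ such that, for both $i$ and every $h$,

$$
\pi_i(\cdot\mid h)\in\arg\max_{\xi}\Big\{\sum_a \xi(a)Q_i(h,a)+\tau\,\mathrm{Entropy}(\xi)\Big\}.
$$

For $\tau=0$ these are the sequential equilibria. For $\tau>0$ they are the agent logit equilibria of McKelvey and Palfrey (1998). They are also the stationary points of independent advantage actor-critic (A2C) with entropy coefficient $\tau$, exact critics and a separate softmax at each history. They always exist (App. A). We write $U_i$ for learner $i$'s expected payoff per round when the two learners meet.

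**Enforcers.** Fix a target $(v,b)$ with $v,b>0$, and define the per-round shortfalls

$$
e_1=1-u_1/v,\qquad e_2=1-u_2/b .
$$

For a deterministic policy $\rho$ of seat 1 and an integer $m\ge1$, let $\mathcal H$ be the set of histories of length at least $m$ in which seat 1 has always followed $\rho$. We say that $\rho$ *enforces* $(v,b)$ with slack $B$ if, for every $h\in\mathcal H$:

- **(E1)** Every continuation of $h$ within $\mathcal H$, of any length, has $\sum(e_1-e_2)\le B$.
- **(E2)** Some continuation of $h$ within $\mathcal H$ reaches the end of the episode and has $\sum e_2\le B$ on each of its initial segments.

The sums run over the rounds of the continuation. Thus the co-player can always obtain $b$ per round, and cannot hurt the enforcer without suffering in proportion. TFT is an enforcer, and so are the extortioners constructed in App. A.

**Conditions on the pools.** We use two conditions, with the analogous definitions when seats are exchanged.

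- The policy $\rho$ is *recognizable with mass $p>0$* if pool 1 gives it probability $p/\varepsilon$ and $w_1(h)=p$ for all $h\in\mathcal H$. That is, after $m$ rounds it cannot be confused with another pool member. The learner can still imitate it.
- A history is a *checkpoint* for seat 2 if some action leaves seat 2 exposed after that round. Pool 2 is *$m$-predictable* if, along every play, any $m$ consecutive rounds include a checkpoint.

Every pool of $k$ deterministic agents is $k$-predictable. Indeed, each round that is not a checkpoint eliminates some, but not all, of the agents consistent with the history.

## 3 Results

We first state the selection results and then break the mechanism into four steps. The remaining proofs are in the appendices.

### 3.1 Mixed pools select cooperation

**Theorem 1 (One pool for all social dilemmas).** *For any action sets $A_1,A_2$ there is a pair of pools, independent of the payoffs, of $T$ and of $\varepsilon$, such that for every social dilemma on these action sets,*

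$$
\lim_{\varepsilon\to0}\ \sup\big\{\|U-u^*\|:\ T\ge\varepsilon^{-3},\ 0\le\tau\le\varepsilon^2,\ \pi\text{ a }\tau\text{-equilibrium}\big\}=0 .
$$

These pools contain enforcers for a dense set of the positive feasible payoffs, including inefficient and highly extortionate ones. The learners' incentives single out $u^*$. Theorem 1 follows from a guarantee that is uniform over pools.

**Theorem 2 (Payoff guarantee).** *In a social dilemma, let $\kappa>0$ satisfy*

$$
e_2(a)+\kappa\,e_1(a)\ge0\quad\text{for every joint action }a. \tag{1}
$$

*Suppose that, after $m$ rounds, $\rho$ enforces $(v,b)$ with slack $B$ and is recognizable with mass $p$. Suppose that pool 2 is $m$-predictable. Then every $\tau$-equilibrium with $\tau\le cp$ satisfies*

$$
U_1\ \ge\ v-K\,p^{-\kappa}\Big(\varepsilon+\tau+\sqrt{\tfrac{m}{pT}}\Big).
$$

*The constants $c,K>0$ depend only on $u,v,b,B,\kappa$.*

Since $p\le\varepsilon$, the bound is useful when $\kappa<1$. We show that this can be arranged for targets arbitrarily close to $u^*$.

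Now consider the IPD with

$$
u(C,C)=(1,1),\quad u(D,C)=(1+g,-\ell),\quad u(C,D)=(-\ell,1+g),\quad u(D,D)=(0,0),
$$

where $g,\ell>0$. Put $\kappa=g/(1+\ell)$. We assume $\kappa<1$, which is the classical condition that cooperation beats taking turns to defect. Let $\Delta$ be the expected fraction of rounds between the learners that are not $(C,C)$. A *reciprocator* is a deterministic policy that copies the co-player's previous action from round $m$ onward.

**Theorem 3 (Sharp threshold in the IPD).**

*(a) Suppose each pool is $m$-predictable and contains a recognizable reciprocator of mass $p$. There are $c,K>0$, depending only on $g,\ell$, such that every $\tau$-equilibrium with $\tau\le cp$ has*

$$
\Delta\le K\,p^{-\kappa}\Big(\varepsilon+\tau+\sqrt{\tfrac{m}{pT}}\Big).
$$

*(b) For each $\kappa'\in(0,\kappa)$ there are $c>0$ and a deterministic extortioner, opening with $D$, with the following property. Let $0<2p\le\varepsilon\le c$, and let each pool consist of TFT with mass $p$ and the extortioner with mass $\varepsilon-p$. For all sufficiently large $T$ and small $\tau$, every $\tau$-equilibrium has*

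$$
\Delta\ge c\,\min\{1,\ \varepsilon p^{-\kappa'}\}.
$$

The pools in (b) satisfy the hypotheses of (a). Weis et al. use $g=\ell=1$, so $\kappa=1/2$. Take $p=\varepsilon^a$, long episodes and $\varepsilon\to0$. If $1\le a<2$, all equilibria become cooperative, even when almost the entire pool consists of extortioners. If $a>2$, there is a pool for which all equilibria stay bounded away from cooperation.

Two constructions show the reach of part (a).

- **Any finite deterministic pool needs only one more member.** Given $k$ agents, add one that opens by repeatedly choosing an action taken by at most half of those still consistent with the history. After $\lfloor\log_2k\rfloor+1$ rounds none remain, and it switches to TFT. Part (a) applies with $m=k+1$.
- **Any stochastic pool needs only sparse changes.** Make its members play the opposite of the co-player's previous action in every $\lceil\sqrt T\rceil$-th round, and add plain TFT. The first such round identifies TFT, and all later ones are checkpoints. Part (a) applies with $m=2\lceil\sqrt T\rceil$.

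The second construction covers the pool of Weis et al., which consists of memory-one agents drawn uniformly from $[0,1]^5$. For their unmodified pool, a fixed share such as $\varepsilon=1/2$ does not give full cooperation in the long-horizon limit.

**Proposition 4.** *For $g=\ell=1$, the uniform memory-one pool and any fixed $\varepsilon\in(0,1)$, there is $c>0$ such that every $\tau$-equilibrium with $T\ge1/c$ and $\tau\le c$ has $\Delta\ge c$.*

### 3.2 Mechanism analysis: From exposure to bargaining

In this subsection $\rho$ is a recognizable enforcer of mass $p$, and $\tau\le cp$. The letters $K$ and $c$ denote large and small constants, as in Theorem 2, whose values may change between lines. The learners' expected remaining shortfalls are

$$
L_1(h)=n(h)-V_1(h)/v,\qquad L_2(h)=n(h)-V_2(h)/b .
$$

For $h\in\mathcal H$, let $\mu(h)=p/(p+\lambda_1(h))\ge p$ be the posterior probability that seat 1 is $\rho$. Let $\nu(h)$ be the posterior probability that seat 2 is a pool member.

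**Step 1: Two exposed learners defect.**

**Lemma 5.** *For small $\tau$, at every history where both seats are exposed, the learners play one fixed mixed profile. It gives probability $1-O(\tau)$ to $(D_1,D_2)$.*

Without a pool, both seats are exposed from the start. The lemma therefore also accounts for the defection seen in that ablation by Weis et al.

**Step 2: One exposed learner accepts the enforcer's terms.**

**Lemma 6.** *If $h\in\mathcal H$ and seat 2 is exposed at $h$, then $L_1(h)$ and $L_2(h)$ are at most $K(1/p+\tau T)$.*

The bound on $L_1$ says that an exposed learner can be extorted. The bound on $L_2$ says that it receives what the enforcer offers. An imitator that reneged would expose itself and trigger Lemma 5, and this threat takes the place of a contract. The proof adapts the argument of Kreps et al. (1982).

**Step 3: Mutual extortion favors the fair demand.** While neither seat is exposed, each learner waits for the other to give way. The following lemma is the main new step. It bounds the cost of this contest without solving for the equilibrium.

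**Lemma 7.** *Let pool 2 be $m$-predictable, and let $\kappa>0$ and $h^\circ\in\mathcal H$. Assume that whenever the two learners continue from a history $h\in\mathcal H$ extending or equal to $h^\circ$, with seat 1 first playing an action other than $\rho(h)$,*

$$
\mathbb E\sum_{t\ge|h|}(e_{2,t}+\kappa e_{1,t})\ge-B . \tag{2}
$$

*Then*

$$
L_1(h^\circ)\le K\,T\,\mu(h^\circ)^{-\kappa}\Big(\nu(h^\circ)+\tau+\sqrt{\tfrac m{pT}}\Big).
$$

Intuitively, (E1) makes resistance at least as costly for learner 2 as for learner 1. Resistance pays only if learner 1 sometimes abandons $\rho$, and by (2) the prize is at most $\kappa$ times learner 1's shortfall. But the total hazard of abandonment is at most $\log(1/\mu)$, because the real $\rho$ never abandons. Compounding at rate $\kappa$ over this budget gives the factor $\mu^{-\kappa}$.

**Step 4: Synthesis.** We can now prove Theorem 2. We may assume $m\le pT$, since otherwise the bound is trivial. Condition (1) implies (2). Let learner 1 follow $\rho$ for $m$ rounds and then return to $\pi_1$. The resulting history $h_m$ lies in $\mathcal H$, with $\mu(h_m)\ge p$ and $\mathbb E\,\nu(h_m)=\varepsilon$. By Lemma 7, this policy earns at least

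$$
vT-Km-KTp^{-\kappa}\Big(\varepsilon+\tau+\sqrt{\tfrac m{pT}}\Big).
$$

No policy earns more than $V_1(\varnothing)+K\tau T$ (App. A), and $V_1(\varnothing)\le T(U_1+K\varepsilon)$. Since $m/T\le\sqrt{m/(pT)}$, the theorem follows. ∎

## 4 Conclusion

A small pool of fixed co-players can make every training equilibrium of a social dilemma nearly efficient. Mutual extortion then resolves at the Nash bargaining solution, and the pool can be built without knowing the payoffs. In the IPD, the mass of reciprocators required is governed by the exponent $g/(1+\ell)$.

These results describe all resting points of learning with unrestricted policies. They do not show that a given algorithm converges, and the constants are not tuned to short episodes. The unmodified uniform memory-one pool satisfies neither of our pool conditions, and whether it selects cooperation as $\varepsilon\to0$ remains open.

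## References

- Abreu, D. and Gul, F. (2000). Bargaining and reputation. *Econometrica* 68.
- Abreu, D. and Pearce, D. (2002). Bargaining, reputation and equilibrium selection in repeated games. Working paper.
- Abreu, D. and Pearce, D. (2007). Bargaining, reputation, and equilibrium selection in repeated games with contracts. *Econometrica* 75.
- Atakan, A. and Ekmekci, M. (2013). A two-sided reputation result with long-run players. *Journal of Economic Theory* 148.
- Aumann, R. and Sorin, S. (1989). Cooperation and bounded recall. *Games and Economic Behavior* 1.
- Cripps, M. and Thomas, J. (1997). Reputation and perfection in repeated common interest games. *Games and Economic Behavior* 18.
- Foerster, J. et al. (2018). Learning with opponent-learning awareness. *AAMAS*.
- Fudenberg, D. and Maskin, E. (1986). The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54.
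- Jaksch, T., Ortner, R. and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- Kambe, S. (1999). Bargaining with imperfect commitment. *Games and Economic Behavior* 28.
- Kreps, D., Milgrom, P., Roberts, J. and Wilson, R. (1982). Rational cooperation in the finitely repeated prisoners' dilemma. *Journal of Economic Theory* 27.
- Lu, C. et al. (2022). Model-free opponent shaping. *ICML*.
- McKelvey, R. and Palfrey, T. (1998). Quantal response equilibria for extensive form games. *Experimental Economics* 1.
- Meulemans, A. et al. (2024). Multi-agent cooperation through learning-aware policy gradients. arXiv:2410.18636.
- Nash, J. (1950). The bargaining problem. *Econometrica* 18.
- Press, W. and Dyson, F. (2012). Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent. *PNAS* 109.
- Weis, M. A., Wołczyk, M. et al. (2026). Multi-agent cooperation through in-context co-player inference. arXiv:2602.16301.
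- Wolfe, J. P. and Plotkin, J. B. (2026). Multi-agent learning of reactive strategies in iterated games. arXiv:2610.15054.
- Wolitzky, A. (2011). Indeterminacy of reputation effects in repeated games with contracts. *Games and Economic Behavior* 73.

## A Additional details on methods

### A.1 Training equilibria

The weights $w_j$ do not depend on $\pi$. Hence beliefs and action values are continuous in $\pi$ at every history, and Kakutani's theorem gives a $\tau$-equilibrium. By the same continuity, our beliefs are the only consistent ones. The one-shot deviation principle then identifies $0$-equilibria with sequential equilibria.

Under softmax policies every history has positive probability. The expected A2C update of the logit at $(h,a)$ is

$$
\Pr(h)\,\pi_i(a\mid h)\Big[\tilde Q(a)-\sum_{a'}\pi_i(a'\mid h)\tilde Q(a')\Big],
\qquad \tilde Q(a)=Q_i(h,a)-\tau\log\pi_i(a\mid h).
$$

All updates vanish exactly when $\pi_i(\cdot\mid h)\propto\exp(Q_i(h,\cdot)/\tau)$ at every history, which is the $\tau$-equilibrium condition.

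We use three properties of a $\tau$-equilibrium.

- **(F1)** $\max_aQ_i(h,a)\le V_i(h)+\tau\log|A_i|$.
- **(F2)** No policy started at $h$ earns more than $V_i(h)+\tau n(h)\log|A_i|$ against $\bar\pi_j$.
- **(F3)** If $Q_i(h,a)<V_i(h)$, then $\pi_i(a\mid h)\le\exp\big(-(V_i(h)-Q_i(h,a))/\tau\big)$, read as $0$ when $\tau=0$.

For (F1), compare $\pi_i(\cdot\mid h)$ with the best pure action. Backward induction gives (F2), and the softmax formula gives (F3).

### A.2 Conventions

A *convention* for seat 1 consists of a finite cycle of joint actions, a joint action $(d_1,d_2)$ and an integer fine $F\ge1$. It keeps a pointer, initially at the start of the cycle, and a debt, initially zero.

- At zero debt, it plays its part of the joint action under the pointer. If the co-player complies, the pointer advances. Otherwise the pointer stays and the debt becomes $F$.
- At positive debt, it plays $d_1$. The debt falls by one whenever the co-player plays an action other than $d_2$.

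**Lemma A.1.** *In a social dilemma, suppose the cycle has average payoff $(v,b)$ with $v,b>0$, and $(d_1,d_2)=(D_1,D_2)$. For large enough $F$, the convention satisfies (E1) and (E2) from the round it starts, with slack independent of $T$.*

*Proof.* Put $f=e_1-e_2=u_2/b-u_1/v$ and $\gamma=\min_{a_2\ne D_2}(-u_2(D_1,a_2))>0$. Choose $F$ with $F\gamma/b\ge\max|f|$, and let $r$ be the length of the cycle.

Consider any stretch of consecutive rounds. Its compliant rounds visit consecutive entries of the cycle. Since $f$ sums to zero over a full cycle, they contribute at most $r\max|f|$. Rounds with positive debt have $f\le0$, and repayments have $f\le-\gamma/b$. Every violation except possibly the last is followed by $F$ repayments within the stretch. The total is therefore at most $(r+1)\max|f|$, which gives (E1).

For (E2), the co-player repays any debt at once and complies thereafter. ∎

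## B Proofs for the mechanism analysis

For nonterminal $h\in\mathcal H$, let

$$
\alpha(h)=1-\bar\pi_1(\rho(h)\mid h)
$$

be the forecast probability that seat 1 departs from $\rho$. By recognizability, a departure exposes seat 1. Along any path in $\mathcal H$, Bayes' rule gives $1-\alpha(h_t)=\mu(h_t)/\mu(h_{t+1})$. Hence

$$
\prod_{t=s}^{s'}(1-\alpha(h_t))\ge\mu(h_s)\ge p,\qquad \sum_t\alpha(h_t)\le\log(1/p). \tag{3}
$$

### B.1 Proof of Lemma 5

As $\tau\to0$, every limit of one-shot logit equilibria is a Nash equilibrium. For small $\tau$, they therefore all lie in a convex neighborhood of $(D_1,D_2)$ on which each $D_i$ is optimal by a fixed margin $\gamma_0>0$. On this neighborhood the logit response map has derivative $O(\tau^{-1}e^{-\gamma_0/\tau})$. For small $\tau$ the one-shot logit equilibrium is thus unique, and each action other than $D_i$ has probability at most $e^{-\gamma_0/\tau}=O(\tau)$. For $\tau=0$, uniqueness holds by assumption.

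Exposure is permanent. If the claim holds at all longer histories with both seats exposed, then continuation values do not depend on the current actions. Current play must then be the one-shot equilibrium, and backward induction completes the proof. ∎

### B.2 Proof of Lemma 6

Take any $h\in\mathcal H$ at which seat 2 is exposed, and put $n=n(h)$. Let $\zeta$ be the first round in which seat 1 departs from $\rho$. Let $Z$ be the number of rounds after $\zeta$, with $Z=0$ if there is no departure. By Lemma 5, each learner has expected shortfall $1+O(\tau)$ in each of these $Z$ rounds.

Suppose learner 2 follows the continuation in (E2) through round $\zeta$, and $\pi_2$ afterward. By (F2),

$$
L_2(h)\le \mathbb E Z+K+K\tau n, \tag{4}
$$

where the expectation refers to this policy. By (3), there is no departure with probability at least $p$. Thus $\mathbb EZ\le(1-p)n$.

Next suppose learner 1 uses $\bar\pi_1$ as its policy. Since $\bar\pi_2=\pi_2$ from $h$ onward, play has exactly the law that defines $L_2(h)$. Before $\zeta$, (E1) gives $\sum(e_1-e_2)\le B$. After $\zeta$, the expected difference is $O(\tau)$ per round. By (F2),

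$$
L_1(h)\le L_2(h)+K+K\tau n . \tag{5}
$$

Together these give $L_1(h)\le(1-p)n+K+K\tau n$. Departing at $h$ has expected shortfall at least $n-K-K\tau n$. Since $\tau\le cp$, there is a constant $K_0$ such that departure is worse than $L_1(h)$ by at least $pn/2$ whenever $n\ge K_0/p$. By (F3), taking $c\le v/2$,

$$
\alpha(h)\le|A_1|\,e^{-vpn/(2\tau)}\le|A_1|\,e^{-n}\qquad(n\ge K_0/p).
$$

This holds at every history in $\mathcal H$ where seat 2 is exposed. Therefore

$$
\mathbb EZ\le K_0/p+|A_1|\sum_{k\ge1}ke^{-k}\le K/p .
$$

Substituting into (4) and (5) proves the lemma. ∎

### B.3 Proof of Lemma 7

Put $\delta=\sqrt{m/(pT)}$. We may assume $\delta\le1$, because $L_1\le KT$.

Draw the occupant of seat 2 from the posterior at $h^\circ$, and let seat 1 follow $\rho$ to the end. All expectations below refer to this process unless stated otherwise. Let $N$ be the event that the occupant is the learner, let $t_0=|h^\circ|$, and let $\mathbb E_t$ denote expectation given $h_t$. Write

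$$
\alpha_t=\alpha(h_t),\quad \nu_t=\nu(h_t)=\mathbb E_t\mathbf 1_{N^c},\quad L_t=L_1(h_t),\quad G_t=-(1-\nu_t)L_2(h_t).
$$

**One-round inequalities.** By (F1),

$$
L_t\le\mathbb E_t[e_{1,t}+L_{t+1}]+K\tau. \tag{6}
$$

We claim also that

$$
G_t\le(1-\alpha_t)\,\mathbb E_t[G_{t+1}-\mathbf 1_Ne_{2,t}]+\kappa\alpha_tL_t+K\alpha_t(1+\nu_tT)+K\tau. \tag{7}
$$

Let $Y_i(a)$ be learner $i$'s expected remaining shortfall in equilibrium, given that seat 1 plays $a$ at $h_t$. Then

$$
G_t=-\sum_a\bar\pi_1(a\mid h_t)(1-\nu_t)Y_2(a).
$$

The summand $a=\rho(h_t)$ gives the first term of (7).

Any other $a$ exposes seat 1, so $Y_2(a)$ is a shortfall against learner 1. The quantity $Y_1(a)$ averages learner 1's shortfall against learner 2, with weight $1-\nu_t$, and its shortfall against the pool, which is at least $-KT$. Thus (2) gives

$$
-(1-\nu_t)Y_2(a)\le\kappa Y_1(a)+K(1+\nu_tT).
$$

For these actions $\bar\pi_1(a\mid h_t)\le\pi_1(a\mid h_t)$, so (F1) gives

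$$
\sum_{a\ne\rho(h_t)}\bar\pi_1(a\mid h_t)\big(Y_1(a)-L_t\big)\le\sum_a\pi_1(a\mid h_t)\big(Y_1(a)-\min Y_1\big)\le K\tau .
$$

Combining the last two displays proves (7).

**Quiet rounds.** Call round $t$ *quiet* if $h_t$ is a checkpoint for seat 2 and $\alpha_t\le\delta$. In a quiet round learner 2 can expose itself. With probability at least $1-\delta$, seat 1 follows $\rho$ in that round, and Lemma 6 applies at the next history. By (F1),

$$
G_t\ge-R\ \text{ in quiet rounds},\qquad R=K(1/p+\tau T+\delta T). \tag{8}
$$

By (3), at most $\lfloor1/(p\delta)\rfloor$ rounds of any path have $\alpha_t>\delta$. By predictability, any

$$
W=m\big(\lfloor1/(p\delta)\rfloor+1\big)\le2\delta T
$$

consecutive rounds from $t_0$ onward include a quiet one.

**Weights.** Set $x_{t_0}=1$ and $y_{t_0}=0$. Let $z_t=x_t$ if round $t$ is quiet and $z_t=y_t$ otherwise, and define

$$
x_{t+1}=x_t+\kappa\alpha_tz_t,\qquad y_{t+1}=(1-\alpha_t)z_t .
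$$

The quantities $z_t,x_{t+1},y_{t+1}$ are determined by $h_t$, and $0\le y_t\le z_t\le x_t$. Since $1+\kappa\alpha\le(1-\alpha)^{-\kappa}$, (3) shows that the nondecreasing sequence $x_t$ is bounded by $M=\mu(h^\circ)^{-\kappa}$. Telescoping gives, on every path,

$$
\sum_t\alpha_tz_t=\frac{x_T-1}{\kappa}\le KM,\qquad
\sum_t(z_t-y_t)=y_T+\sum_t\alpha_tz_t\le KM. \tag{9}
$$

Also $x_{t+1}-y_{t+1}=(x_t-z_t)+(1+\kappa)\alpha_tz_t$. The first term vanishes in quiet rounds and equals $x_t-y_t$ otherwise. Hence the initial gap of $1$, and each increment $(1+\kappa)\alpha_tz_t$, persists for at most $W$ rounds. This gives

$$
\sum_t(x_{t+1}-y_{t+1})\le KWM. \tag{10}
$$

**The potential.** Let $\Phi_t=x_tL_t+y_tG_t$, so that $\Phi_{t_0}=L_1(h^\circ)$ and $\Phi_T=0$. By (8),

$$
\Phi_t\le x_tL_t+z_tG_t+(z_t-y_t)R.
$$

Apply (7), after which the coefficient of $L_t$ is $x_{t+1}$. Then apply (6) to obtain

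$$
\Phi_t\le\mathbb E_t\big[\Phi_{t+1}+x_{t+1}e_{1,t}-\mathbf 1_Ny_{t+1}e_{2,t}\big]+(z_t-y_t)R+K\alpha_tz_t(1+\nu_tT)+K\tau M .
$$

We sum over $t$ and take expectations. Because $\alpha_tz_t$ is determined by $h_t$, (9) gives

$$
\mathbb E\sum_t\alpha_tz_t\nu_t=\mathbb E\Big[\mathbf 1_{N^c}\sum_t\alpha_tz_t\Big]\le KM\nu(h^\circ).
$$

Consequently

$$
L_1(h^\circ)\le\mathbb E\sum_t\big(x_{t+1}e_{1,t}-\mathbf 1_Ny_{t+1}e_{2,t}\big)+KM\big(1+R+\tau T+\nu(h^\circ)T\big).
$$

On $N^c$, which has probability $\nu(h^\circ)$, the sum is at most $KMT$. On $N$ it equals

$$
\sum_tx_{t+1}(e_{1,t}-e_{2,t})+\sum_t(x_{t+1}-y_{t+1})e_{2,t}.
$$

The second sum is at most $KWM$ by (10). For the first, write $x_{t+1}=\int_0^M\mathbf 1\{x_{t+1}>s\}\,ds$. Each set $\{t:x_{t+1}>s\}$ is an interval of rounds, so (E1) bounds the sum by $BM$.

We conclude that $L_1(h^\circ)\le KM(1+W+R+\tau T+\nu(h^\circ)T)$. Since $1\le1/p\le\delta^2T\le\delta T$ and $W\le2\delta T$, this is the claimed bound. ∎

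## C Proofs of the selection theorems

### C.1 Proof of Theorem 1

**The pools.** In a social dilemma each player has at least two actions. Label two actions of seat $i$ as $0$ and $1$, and enumerate all conventions for that seat. The $j$-th pool member has probability $2^{-j}$. It plays $0$ for $2j-1$ rounds, plays $1$ once, and then starts the $j$-th convention.

This member is recognizable after $2j$ rounds, with mass $2^{-j}\varepsilon$. As long as the seat has played only $0$, all consistent members play $0$ in even-numbered rounds. Afterward at most one member is consistent. The pool is therefore $2$-predictable.

**The target.** Given a social dilemma, put $\hat u_i=u_i/u_i^*$. The first-order condition at $u^*$ says that $\hat u_1+\hat u_2\le2$ for every joint action. Call a joint action *tight* if equality holds. Then $u^*$ is a convex combination of payoffs of tight actions.

Fix $\eta\in(0,1)$. We find a cycle whose average payoff $(v,b)$ has $v\ge(1-\eta)u_1^*$ and satisfies (1) for some $\kappa<1$.

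*Case 1: some tight action has $\hat u_1<1$.* Another tight action has $\hat u_1\ge1$. A cycle made of these two achieves

$$
(v,b)=\big((1-s)u_1^*,\,(1+s)u_2^*\big)
$$

for some $s\in(0,\eta]$. With $\kappa=(1-s)/(1+s)<1$,

$$
e_2+\kappa e_1=\frac{2-\hat u_1-\hat u_2}{1+s}\ge0 .
$$

*Case 2: no tight action has $\hat u_1<1$.* Then some tight action has payoff exactly $u^*$, and we take it as the cycle. Every action has $e_1+e_2\ge0$, with strict inequality when $e_1>0$. For the finitely many actions with $e_1>0$, (1) holds when $\kappa<1$ is close enough to $1$. For the others, $e_2+\kappa e_1\ge e_2+e_1\ge0$.

**The limit.** By Lemma A.1, some pool member $j$ enforces this target. Apply Theorem 2 with $m=2j$ and $p=2^{-j}\varepsilon$. For small $\varepsilon$ we have $\tau\le\varepsilon^2\le cp$, and $T\ge\varepsilon^{-3}$ gives $\sqrt{m/(pT)}=O(\varepsilon)$. Hence

$$
U_1\ge(1-\eta)u_1^*-O(\varepsilon^{1-\kappa}),
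$$

uniformly over the stated $T$, $\tau$ and equilibria. The same argument applies to seat 2. Since $U_1/u_1^*+U_2/u_2^*\le2$ and $\eta$ was arbitrary, $U\to u^*$ uniformly. ∎

### C.2 Proof of Theorem 3(a)

Take $(v,b)=(1,1)$. A reciprocator in seat 1 has $a^1_{t+1}=a^2_t$, so

$$
e_{1,t}-e_{2,t}=(1+g+\ell)\big(\mathbf 1\{a^2_t=D\}-\mathbf 1\{a^1_t=D\}\big)
$$

telescopes. This gives (E1), and constant cooperation gives (E2).

The quantity $e_2+\kappa e_1$ vanishes at $(C,C)$ and $(C,D)$, and is positive at $(D,C)$ and $(D,D)$. Theorem 2 therefore applies to seat 1, and by symmetry to seat 2. The claim follows from

$$
2-U_1-U_2\ge\min\{2,\,1+\ell-g\}\,\Delta .\qquad∎
$$

### C.3 Proof of Theorem 3(b)

We apply Lemma 7 from the extortioner's side.

**The extortioner.** Let $\rho$ be the convention of Lemma A.1 whose cycle is $(D,C)$ followed by $r-1$ copies of $(C,C)$. It enforces

$$
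v=1+g/r,\qquad b=1-(1+\ell)/r .
$$

Put $\kappa^*=v/(\kappa b)$, and choose $r$ so large that $b>0$ and $1/\kappa^*\ge\kappa'$. Seat 2's pool uses the mirror image of $\rho$. Since $\rho$ opens with $D$, it is recognizable with mass $q=\varepsilon-p\ge\varepsilon/2$, and we may take $m=2$.

At $(C,C)$ we have $e_1-e_2=1/b-1/v>0$. Thus (E1) implies:

(∗) If a seat follows the extortioner for the first $s$ rounds, at least $cs-K$ of those rounds are not $(C,C)$.

**The first round.** Let $o_i$ be the probability that learner $i$ opens with $D$. If both do, then (∗) applies until both have departed from the extortioner, and Lemma 5 applies afterward. Hence $\Delta\ge c\,o_1o_2$ for large $T$ and small $\tau$. By symmetry we may assume $o_2\le K\sqrt\Delta$.

**Condition (2).** Suppose seat 2 opened with $C$. It is then either exposed or has followed TFT throughout. The function $e_2+\kappa^*e_1$ is affine and decreasing in both payoffs, and it vanishes at $(1,1)$. It is therefore positive at $u(D,D)$ and at the midpoint of $u(C,D)$ and $u(D,C)$.

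While seat 2 follows TFT, the counts of $(C,D)$ and $(D,C)$ on any stretch differ by at most one. The sum of $e_2+\kappa^*e_1$ over that stretch is thus at least $-K$. Once both seats are exposed, its expectation per round is $1+\kappa^*-O(\tau)\ge0$. So (2) holds with exponent $\kappa^*$, after enlarging $B$.

**The deviation.** Fix a small $\eta>0$ and put $s=\lceil\eta T\rceil$. Let learner 1 follow $\rho$ for $s$ rounds and then return to $\pi_1$. Let $N$ be the event that it faces learner 2.

The expectation $\mathbb E[\mathbf 1_N\lambda_1(h_s)]$ is at most the probability that learner 1 follows $\rho$ for $s$ rounds in equilibrium play between the learners. By (∗), this is at most $K\Delta/\eta$ for large $T$.

Call $h_s$ *good* if seat 2 opened with $C$ and $\lambda_1(h_s)\le K\Delta/\eta^2$. By Markov's inequality, $h_s$ is good except with probability at most $\varepsilon+o_2+\eta$. At a good history,

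$$
1/\mu(h_s)\le1+K\Delta/(\eta^2q).
$$

The only pool member that seat 2 can then be is TFT, so $\mathbb E[\mathbf 1_{\text{good}}\,\nu(h_s)]\le p$.

Take $T$ large and $\tau$ small enough that $\tau\le cq$ and $\tau+\sqrt{2/(qT)}\le p$. Apply Lemma 7 at good histories, with mass $q$ and exponent $\kappa^*$. Together with (F2), this gives

$$
1+K(\Delta+\varepsilon)\ \ge\ \frac{V_1(\varnothing)}T\ \ge\ v-K\big(\eta+\varepsilon+\sqrt\Delta\big)-Kp\Big(1+\frac{K\Delta}{\eta^2q}\Big)^{\kappa^*}.
$$

The constants do not depend on $\eta$, so fix $\eta$ with $K\eta\le(v-1)/4$. If $\Delta$ exceeds a small fixed constant, we are done. Otherwise, for small $\varepsilon$, the last term must be at least $(v-1)/2$ in absolute value. Since $p\le\varepsilon/2$ is small, rearranging yields

$$
\Delta\ge c\,q\,p^{-1/\kappa^*}\ge\tfrac c2\,\varepsilon\,p^{-\kappa'}.\qquad∎
$$

## D The uniform memory-one pool at a fixed share

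We prove Proposition 4. If it fails, there is a sequence of equilibria with $T\to\infty$, $\tau\to0$ and $\Delta\to0$. By (F2), no deviation gains more than $o(T)$ along this sequence.

A memory-one co-player with parameter $\theta\in(0,1)^5$ defines a communicating Markov decision process with four states. There is one learning policy $\beta$ whose expected regret is $o(T)$ in every such process, from every initial state (Jaksch et al., 2010). By bounded convergence, its regret averaged over the pool is also $o(T)$, whenever it is started.

Fix a small $\eta>0$. Consider the agent that cooperates with probability $0.8$ initially and after the co-player's $C$, and with probability $0.1$ after the co-player's $D$. Let $\Theta$ be the set of parameters within $\eta^3$ of it in every coordinate.

**Learner 2 yields to $\Theta$.** Choose $s\to\infty$ with $s=o(T)$ and $\Delta T=o(s)$. Learner 2 could switch to $\beta$ after $s$ rounds if at least $s/10$ of them were not $(C,C)$.

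Against learner 1, this switch has probability at most $10\Delta T/s=o(1)$. Against $\theta\in\Theta$ it has probability $1-o(1)$. Against the rest of the pool it costs $o(T)$ on average. The switch cannot gain more than $o(T)$, and $\Theta$ has fixed positive mass. So learner 2's regret against a uniform $\theta\in\Theta$ is $o(T)$.

A policy that defects in an expected fraction $d$ of rounds against $\theta\in\Theta$ earns $0.6-0.4d$ per round, up to an error of $2\eta^3+o(1)$. Comparison with constant cooperation shows that learner 2 has $\mathbb E_\theta\,d\le10\eta^3+o(1)$. A uniform $\theta\in\Theta$ therefore earns at least $1.2-K\eta^3-o(1)$ per round against learner 2.

**Learner 1 exploits this.** Let learner 1 draw $\theta$ uniformly from $\Theta$ and imitate it. After $\lceil\eta T\rceil$ rounds, it switches to $\beta$ if the co-player has defected more than $\eta^2T$ times.

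Against learner 2, Markov's inequality bounds the probability of switching by $10\eta+o(1)$. The deviation thus earns at least $1.2-K\eta-o(1)$ per round there, while the equilibrium policy earns $1+o(1)$.

A pool member has all five parameters at most $1-2\eta$ with probability at least $1-10\eta$. Against such a member, the switch occurs with probability $1-o(1)$. So the deviation loses at most $K\eta+o(1)$ per round against the pool, compared with any policy.

Its total gain per round is at least $0.2(1-\varepsilon)-K\eta-o(1)$. For small $\eta$ this stays bounded away from zero, a contradiction. ∎
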